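# Stimulus-Response Theory beyond Finite Automata: A Speed-Accuracy Law for Pattern Models

Claude

*Autonomous unpublished manuscript*

Suppes showed that every regular language is generated at asymptote by a stimulus-response model. This paper asks how much further his axioms reach when the responses and the schedule are finite, but the stimuli may be infinite in number and reinforcement may continue during performance. The main theorem concerns pattern models, which sample one stimulus per trial. If such a model asymptotically accepts a nonregular language, its median latency on one fixed tape must grow at least as a power of the reciprocal of its error on a fixed finite set of tapes. With bounded latency on each tape, therefore, pattern models accept exactly the regular languages. For decidable languages the bound is attained apart from its exponent: a self-paced pattern model with countably many stimuli, a memoryless schedule, and a fixed guessing response represents any halting Turing machine with polynomial slowdown. When no computability restriction is placed on the model, the languages accepted in polynomially many trials are exactly those in P/poly. If pairs of stimuli may be sampled and conditioning is certain, the limitation disappears, and Turing machines are represented without error.

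## 1. INTRODUCTION

Suppes (1969a) proved that an organism obeying the axioms of stimulus-sampling theory can be conditioned to behave as any connected finite automaton. He presented this as a first step toward context-free languages, and remarked that probabilistic considerations offer ways past the regular ones. Arbib (1969) objected that the models were badly limited in memory. Suppes (1969b) answered in part that his critics had given no explicit negative proofs. I give here a negative proof for the kind of sampling he used, together with constructions showing that it has the right form.

The question is easy if conditioning is frozen, for a model with finitely many responses is then a probabilistic finite automaton. But the axioms allow infinitely many stimuli, and they allow reinforcement to continue while a sentence is being judged. The state of conditioning is then an unbounded memory. It is an awkward one. The stimulus to be sampled is chosen by chance, its identity is hidden behind the response it evokes, and an attempt to recondition it may fail.

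Three results describe what can be done with such a memory under a finite schedule.

First, suppose one stimulus is sampled per trial, and the organism must judge membership in a nonregular language, such as the mirror-image language. It can approach perfect accuracy only by becoming slower without bound, and this happens *on one fixed string*. To bring its error down to $\varepsilon$ on a certain finite set of strings, it needs at least a constant times $\varepsilon^{-\alpha}$ trials on that one. The exponent $\alpha>0$ depends on the language and the schedule. No choice of sampling probabilities or of prior training removes the bound. A Turing machine is under no such constraint.

Second, at a price of this form an organism that samples one stimulus per trial, and reads at its own pace, can do whatever a halting Turing machine can do. The number of trials is polynomial in $1/\varepsilon$ and in the running time of the machine. The main idea is that the frequency with which a stimulus is sampled can serve as its address.

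Third, the restriction to one stimulus cannot be dropped from the negative result. With samples of two stimuli and certain conditioning, there is an errorless representation with polynomial slowdown.

The closest earlier work is of two kinds. Within learning theory, Suppes (1989) reached all partial recursive functions, but did so by equipping the learner with registers. Nothing is added to the learner here. Outside learning theory, machines that draw anonymous tokens were studied by Angluin, Aspnes, Diamadi, Fischer, and Peralta (2003, 2006). From their work I take the use of a run of rare draws as a timer. From Soloveichik, Cook, Winfree, and Bruck (2008) I take the idea of slowing the timer so that errors are summable. Those simulations store information as numbers of tokens, and the number of elementary events is exponential in the space simulated. Aspnes (2025) shows that the standard anonymous systems are confined to probabilistic logarithmic space, and obtains polynomial time by adding an oracle that compares tokens. The present construction needs no oracle, because unequal sampling probabilities take its place.

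The negative theorem also uses two known ideas. A Petri net covering language whose complement is also such a language is regular (Mukund, Narayan Kumar, Radhakrishnan, and Sohoni, 1998; Czerwiński et al., 2018). And in a finite population, an upward-closed target that can be reached at all is reached in boundedly many steps with probability inverse polynomial in the size of the population (Aspnes, 2025, Lemma 4.1). Here the population is infinite and the sampling probabilities are arbitrary. The new step is to obtain a bound in terms of the observed latency alone.

These are results about what is possible in principle. The exponents in the constructions are enormous, and I make no claim about actual language learning.

Section 2 collects the facts needed about automata, and Sec. 3 describes the models. The negative theorem is proved in Sec. 4. Section 5 contains the representation of Turing machines and its corollaries, and Sec. 6 treats samples of two stimuli.

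## 2. AUTOMATA

Let $\Sigma$ be a finite alphabet. Its finite strings are *tapes*, and a *language* is a set of tapes. By the Myhill-Nerode theorem, $L$ is regular if and only if there are only finitely many distinct sets $L_x=\{y:xy\in L\}$.

A *Turing machine* is deterministic and reads its input once, from left to right, up to an end marker $\dashv$. It has one work tape, initially blank, with squares $1,2,\dots$, and its head starts on square 1. I consider only machines that reach $\dashv$ and halt on every input. The number of moves on $x$ is $m(x)\ge1$.

A *counter* holds a natural number and can be increased by one, decreased by one, or tested for zero. With finitely many counters, a finite control can copy, add, multiply, and compare numbers in time polynomial in their values.

The class P/poly consists of the languages decided in polynomial time with polynomially long advice that depends only on the length of the input (Karp and Lipton, 1980). Equivalently, the machine may read the bit $b_i$ of a fixed infinite sequence whenever its head is on square $i$. Allowing coin tosses, with error bounded below $1/2$ by a constant margin, does not enlarge the class, by the argument of Adleman (1978).

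Two facts about the componentwise order on $\mathbb N^d$ are needed.

THEOREM ON MINIMAL ELEMENTS (Dickson, 1913). *Every subset of $\mathbb N^d$ has finitely many minimal elements, and each of its members lies above one of them.*

THEOREM ON ANTICHAINS (Maclagan, 2001). *Every infinite family of downward-closed subsets of $\mathbb N^d$ has two distinct members, one of which contains the other.*

Maclagan states the second for monomial ideals, which correspond to the complements of these sets.

## 3. STIMULUS-RESPONSE THEORY

Let $S$ be a set of stimuli with a finite measure $\mu$. Let $R$ be a finite set of responses, including *yes* and *no*. A conditioning function is a map $C$ from $S$ to $R^*=R\cup\{*\}$, where $*$ means unconditioned. On each trial one symbol is displayed. It is a letter of $\Sigma$, the start-up symbol $\sigma_0$, or $\dashv$.

DEFINITION 1. A *finite schedule* consists of a finite set $F$ of states, one of them initial, and tables that assign

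(i) to each state $f$ and displayed symbol $\sigma$, a presentation set $T(f,\sigma)\subseteq S$;

(ii) to each $f$, $\sigma$, and response $r$, a response to be reinforced (or none), a next state, and a decision whether to remove the displayed symbol and show the next. The symbol $\dashv$ is never removed.

The schedule is *memoryless* if $F=R$ and the next state is always the response just made.

DEFINITION 2. A *model* consists of $S$, $\mu$, $R$, a finite schedule, an initial conditioning function, a number $0<c\le1$, a guessing distribution $\rho$ on $R$, and a sampling distribution for each presentation set. Each trial proceeds as follows, with fresh randomness.

(i) A sample of positive measure is drawn from the presentation set $T$, according to the distribution belonging to $T$. Subsets of $T$ of equal measure are equally probable.

(ii) Response $r$ is made with probability proportional to the measure of the sampled stimuli conditioned to $r$. If no sampled stimulus is conditioned, the response is drawn from $\rho$.

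(iii) If a response is reinforced, each sampled stimulus becomes conditioned to it with probability $c$. No other conditioning changes.

The model is a *pattern model* if every sample consists of a single stimulus.

Clauses (i)–(iii) are the sampling, response, and conditioning axioms of Suppes (1969a), whose own construction samples one stimulus per trial. Larger samples occur below only with $c=1$, so no joint distribution need be specified in (iii). In a pattern model, $\pi_T(i)$ denotes the probability of sampling $i$ from $T$. Only countably many stimuli have positive measure, so $\pi_T$ is discrete.

To test a model on a tape $x$, we display in order the symbols of $\sigma_0^{\,n}x\dashv$. The $n$ start-up symbols provide a period of practice. The *verdict* is the first *yes* or *no* given while $\dashv$ is displayed.

DEFINITION 3. Relative to a language $L$:

(i) the *error* $\varepsilon_n(x)$ is the probability that the verdict is wrong or is never given;

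(ii) the *latency* $\lambda_n(x)$ is the least $t$ such that, with probability at least $1/2$, a verdict is given within $t$ trials after practice ends, and is infinite if there is no such $t$;

(iii) the model *asymptotically accepts* $L$ if $\varepsilon_n(x)\to0$ for every $x$.

## 4. LIMITS ON THE REPRESENTATION OF NONREGULAR LANGUAGES

The direct approach to a negative theorem would be to count states of conditioning, but there are infinitely many. Nor is it enough to show that an error is possible, since the error might require a stimulus that is almost never sampled. We need a description that records only those possibilities that matter within a given number of trials.

Fix a pattern model and a language $L$. Let $\mathcal T$ be the family of presentation sets and $J$ its size. The *outcome* of a trial is the response together with the new conditioning of the sampled stimulus. Its distribution depends only on the state of the schedule, the displayed symbol, and the old conditioning $\gamma$ of that stimulus. Call an outcome *possible* if its probability is positive, and let $\eta$ be the least of these finitely many positive probabilities.

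DEFINITION 4. A *token* is a pair $(\tau,\gamma)$, where $\tau$ is a nonempty subset of $\mathcal T$ and $\gamma\in R^*$. A *configuration* is a triple $(f,\Lambda,v)$, where $f\in F$, $\Lambda\subseteq\mathcal T\times R^*$, and $v$ is a finite multiset of tokens. When $\sigma$ is displayed and $T=T(f,\sigma)$, there are two kinds of *move*.

(i) A *heavy move* selects a token $(\tau,\gamma)$ of $v$ with $T\in\tau$ and an outcome $(r,\gamma')$ possible for $\gamma$. It replaces the token by $(\tau,\gamma')$.

(ii) A *light move* selects $\gamma$ with $(T,\gamma)\in\Lambda$ and an outcome $(r,\gamma')$ possible for $\gamma$. It leaves $v$ unchanged.

In either case $f$ and the display change as the schedule prescribes for $r$, and $\Lambda$ stays fixed. A *run on $x$* is a sequence of moves that begins with the first symbol of $x\dashv$ displayed and ends with the verdict. A configuration is *safe* if no run from it, on any tape, gives a wrong verdict.

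Write $(f,\Lambda,v)\le(f,\Lambda,v')$ when $v$ is contained in $v'$. Additional tokens never prevent a move, so a run from one configuration is also available from every larger one. Coding $(f,\Lambda)$ by a unit vector embeds this order in some $\mathbb N^d$. Both theorems of Sec. 2 therefore apply to configurations, the second after taking downward closures in $\mathbb N^d$.

The following lemma adapts the Petri net result cited in the introduction.

LEMMA 1. *If $L$ is not regular, there is a tape $x^*$ on which no safe configuration has a run.*

*Proof.* Suppose that every tape has a run from some safe configuration. For a tape $x$, consider all configurations that can be reached from safe ones at the moment the last letter of $x$ is removed. For empty $x$, take the safe configurations themselves. Let $D(x)$ be the downward closure of this set.

If $xy\in L$, some safe configuration has a run on $xy$, and its verdict is *yes*. Hence some member of $D(x)$ has a run on $y$ with verdict *yes*. Conversely, such a run is also available from a larger configuration that is actually reached after $x$. It then gives a run on $xy$ from a safe configuration, so $xy\in L$. The same argument applies to $xy\notin L$ and the verdict *no*.

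It follows that $D(x)\subseteq D(x')$ implies $L_x=L_{x'}$. Since there are infinitely many sets $L_x$, there are infinitely many pairwise incomparable sets $D(x)$. This contradicts the theorem on antichains. ∎

LIMITATION THEOREM FOR PATTERN MODELS. *Given a nonregular language $L$ and a pattern model with a finite schedule, there are a tape $x^*$, a finite set $X$ of tapes, and constants $\kappa>0$ and $H\ge1$ such that, for every $n$,*

$$\max_{x\in X}\varepsilon_n(x)\ \ge\ \kappa\,\lambda_n(x^*)^{-2H}.\tag{1}$$

*The tapes and constants do not depend on the sampling distributions or the initial conditioning. Moreover, (1) remains true if the period of practice is replaced by any training that does not depend on the test tape.*

*Proof.* Take $x^*$ from Lemma 1. There are finitely many minimal unsafe configurations. For each, choose a run with a wrong verdict. Let $H\ge1$ bound the lengths of these runs, and let $X$ consist of their tapes together with $x^*$. Every unsafe configuration then has a wrong run of at most $H$ moves on a tape in $X$.

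If $\lambda_n(x^*)$ is infinite, the right side of (1) is zero. Otherwise put $t=\lambda_n(x^*)$ and

$$\beta=\frac1{8|R^*|t},\qquad \theta=\frac{\beta}{(2H+1)J^2t}.\tag{2}$$

Call a stimulus $i$ *heavy for $T$* if $\pi_T(i)\ge\theta$, and *light for $T$* otherwise. Let $\tau(i)$ be the family of sets for which $i$ is heavy. It is nonempty for at most $J/\theta$ stimuli.

With a state $(f,C)$ of the model, associate the following configuration $(f,\Lambda,v)$. The multiset $v$ has one token $(\tau(i),C(i))$ for each $i$ with $\tau(i)$ nonempty. The pair $(T,\gamma)$ belongs to $\Lambda$ if and only if

$$\pi_T\{i: i\text{ is light for }T\text{ and }C(i)=\gamma\}\ge\beta.\tag{3}$$

Call $(f,C)$ *quick* if, from this state, the model gives a verdict on $x^*$ within $t$ trials with probability greater than $1/4$.

We first show that the configuration of a quick state is unsafe. Let $E_1$ be the event that some stimulus is sampled at least twice in the first $t$ trials, at least once from a set for which it is light. To bound its probability, draw in advance an independent sample for each trial and each presentation set. Given two of these $Jt$ samples, the probability that they coincide and that the first is light for its set is at most $\theta$. Thus

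$$P(E_1)\le(Jt)^2\theta\le 1/8.\tag{4}$$

Let $E_2$ be the event that one of the first $t$ trials samples, from some $T$, a stimulus $i$ that is light for $T$ and has $(T,C(i))\notin\Lambda$. By (3),

$$P(E_2)\le t|R^*|\beta=1/8.\tag{5}$$

A quick state therefore has a history of positive probability that reaches a verdict on $x^*$ and avoids both events. In that history, a stimulus sampled from a set for which it is light is sampled on no other trial. It shows its original conditioning, and any change in it has no later effect, so the trial is a light move. Every other trial is a heavy move on the token of the sampled stimulus. The history is thus a run on $x^*$, and by Lemma 1 the configuration is unsafe.

We next show that a quick state errs with appreciable probability. Its configuration has a wrong run of at most $H$ moves on some $x\in X$. The run uses at most $H$ tokens. Reserve the stimuli corresponding to them, and let the model imitate the run.

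For a heavy move, the required stimulus is sampled with probability at least $\theta$. For a light move using $(T,\gamma)$, any stimulus counted in (3) will do, provided it is neither reserved nor already sampled. At most $2H$ stimuli are excluded, each of probability less than $\theta$. By (2), those that remain have probability at least $\beta-2H\theta\ge\theta$. In both cases the required outcome follows with probability at least $\eta$. Hence the model gives a wrong verdict on $x$ with probability at least $(\theta\eta)^H$.

Finally, let $p$ be the probability that training ends in a quick state. By the definition of $t$, we have $1/2\le p+(1-p)/4$, so $p\ge1/3$. The state at the end of training has the same distribution for all test tapes. Consequently

$$\sum_{x\in X}\varepsilon_n(x)\ \ge\ \frac13\left(\frac{\eta}{8|R^*|(2H+1)J^2}\right)^{H}t^{-2H}.$$

Division by $|X|$ gives (1). ∎

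In particular, if a pattern model asymptotically accepts a nonregular language, then $\lambda_n(x^*)\to\infty$. Its error on $X$ cannot fall exponentially with that latency, or indeed faster than every power of it.

## 5. REPRESENTATION OF TURING MACHINES

The obvious use of conditioning as a memory is to let the number of stimuli conditioned to a response be a counter. There are four difficulties. A trial spent consulting the memory displaces the previous response, in which Suppes kept the internal state. A counter cannot be seen to be empty. An increment may affect no stimulus, or several. And counters alone simulate a tape only at exponential cost. I treat the first difficulty separately, since the solution is needed again in Sec. 6.

DEFINITION 5. A *program* consists of

(i) a finite set $\Gamma$ of *colors*, containing $0$;

(ii) a finite set $Q$ of states, containing $q_0$, *yes*, and *no*, some of which are called *advancing*;

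(iii) for each state $q$, a countable presentation set $T_q$, called its *pool*, and a partial function $g_q:\Gamma\to\Gamma$, called its *rule*;

(iv) a sampling distribution for each distinct pool, and a transition function $h(q,\gamma,\sigma)\in Q$.

The *model of the program* has as responses the colors, the states, the pairs $(q,\gamma)$, and two further copies $q^\circ$ and $\bar q$ of each state. Its stimuli are the members of the pools, one additional stimulus $w$, and one pattern for each triple $(q,\gamma,\sigma)$. The $j$th stimulus has measure $3^{-j}$. Distinct sets then have distinct measures, so the equal-measure requirement of Definition 2 is satisfied.

All stimuli are initially unconditioned, and the guess is always $0$. The *color* of a pool stimulus is the response to which it is conditioned, or $0$ if it is unconditioned. The schedule is memoryless, has initial state $0$, and is as follows.

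| Previous response | Presented | Response made | Reinforced |
|---|---|---|---|
| $q$ | $T_q$ | $\gamma$ | $g_q(\gamma)$, if defined |
| $(q,\gamma)$ | pattern $(q,\gamma,\sigma)$ | any | $\bar p$, where $p=h(q,\gamma,\sigma)$ |
| any other | $w$ | $q$ | $q^\circ$ |
| $\gamma$ | $w$ | $q^\circ$ | $(q,\gamma)$ |
| $q^\circ$ | $w$ | $q^\circ$ | $q$ |
| $\bar p$ | $w$ | $(q,\gamma)$ | $p$ |
| $0$ | $w$ | $0$ | $(q_0,0)$ |

Outside the first two rows $w$ is always presented, and in cases not listed nothing is reinforced. A symbol other than $\dashv$ is removed exactly when an advancing state $p$ is the response immediately after $\bar p$.

LEMMA 2. *The model carries out the program in successive steps. A step in state $q$ consists of independent draws from $T_q$, reinforced according to $g_q$. Each draw is the last with probability $c^2$, independently of the draws and their effects. The response $\gamma$ to the last draw is "reported," the next state is $p=h(q,\gamma,\sigma)$, and the display advances once if $p$ is advancing. The process starts as though $q_0$ had reported $0$. Given the past, the expected number of trials in a step is bounded by a constant depending on $c$.*

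*Proof.* Initially the last row is repeated until $w$ is conditioned to $(q_0,0)$.

Suppose $w$ evokes $(q,\gamma)$. Presentations of the pattern and of $w$ then alternate. The pattern evokes $0$, which leaves $w$ unchanged, until it is conditioned to $\bar p$. After that the sixth row is repeated until $w$ is conditioned to $p$. The response $p$ then follows $\bar p$, and this happens only once in the step.

Each response $p$ is followed by a draw, with some response $\gamma'$. If the reinforcements of the third and fourth rows are both effective, which has probability $c^2$, then $w$ evokes $(p,\gamma')$ and the step ends. If that of the third row fails, $w$ evokes $p$ again. If only that of the fourth fails, the fifth row is repeated until $w$ evokes $p$. All these repetitions have geometric lengths with parameter $c$ or $c^2$. ∎

REPRESENTATION THEOREM FOR TURING MACHINES. *Let a Turing machine decide $L$ in $m(x)$ moves, and let $0<c\le1$. There is a pattern model with conditioning parameter $c$, countably many stimuli, a memoryless schedule, a fixed guessing response, and all stimuli initially unconditioned, for which the following holds. For some constant $K$, all $n\ge K$, and all tapes $x$:*

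(i) *$\varepsilon_n(x)\le K/n$;*

(ii) *with probability at least $3/4$, the correct verdict is given within $(n+m(x))^K$ trials after practice ends.*

*Proof.* By Lemma 2 it suffices to give a program. Constants implied by $O$ depend only on the machine and on $c$.

There is one pool, $\{1,2,\dots\}$, with

$$\pi_i=\frac1{i(i+1)},\qquad\text{so that}\qquad\sum_{i>j}\pi_i=\frac1{j+1}.$$

The colors are $0$ and the subsets of a finite set of *marks*. The empty subset is a color different from $0$. A stimulus of nonzero color is *enlisted*. An *enlisting step* has the rule that sends $0$ to the empty subset and fixes the other colors. Every other rule fixes $0$ and sends nonzero colors to nonzero colors. All rules are total and idempotent.

The state $q_0$ is advancing and has the enlisting rule, and $h(q_0,\gamma,\sigma_0)=q_0$. Practice therefore produces $n$ enlisting steps, after which the main program begins.

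*The operations.* A *short bell* consists of 33 steps with the identity rule, and a *long bell* of 66. A bell *rings* if all its steps report $0$. A step *hits* $i$ if it has just one draw, that draw is $i$, and the reinforcement is effective. This has probability $c^3\pi_i$. (We may toss the coin for effectiveness even when reinforcement would change nothing.)

A *scan* with rule $g$ alternates a step with rule $g$ and a long bell, until the bell rings. It is *complete* if every enlisted stimulus is hit by one of the steps with rule $g$. A complete scan applies $g$ to every enlisted stimulus. With the identity rule, it tells the finite control exactly which nonzero colors are present.

A *choice* uses two reserved marks, $M$ and $N$. It selects one member of a nonempty class of enlisted stimuli, specified in terms of the other marks. First, a scan gives $M$ to exactly that class. The following pass is then repeated.

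1. Make one step with the rule "add $N$ to a stimulus bearing $M$."
2. Scan for $N$. If it is present, scan to remove $M$ from the stimuli lacking $N$, and scan again to remove $N$.
3. Try a short bell, and stop if it rings.

The choice *succeeds* if all its scans are complete and exactly one stimulus bears $M$ at the end. While scans are complete, the set bearing $M$ stays nonempty and never grows. If step 1 hits one of its members, the set becomes that member alone.

A *toss* is one step with the identity rule. It tests whether the reported color contains a third reserved mark, $V$.

An *operation* is an enlisting step followed by a scan, a choice, or a toss. The scans inside a choice have no enlisting steps of their own. Number the operations $k=n+1,n+2,\dots$, so that operation $k$ begins with the $k$th enlisting step.

*The probability of a fault.* Let $U_k$ be the set enlisted after $k$ enlisting steps, imagining these steps to continue if the program stops. Let $G_k$ be the event

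$$\{i:i\le k^{1/3}\}\subseteq U_k\subseteq\{i:i\le k^3\}.$$

The first draw of an enlisting step enlists a given unenlisted $i$ with probability $c\pi_i\ge c/(2i^2)$. The expected number of draws in $k$ enlisting steps is $k/c^2$. Therefore

$$P(\text{not }G_k)\le k^{1/3}e^{-ck^{1/3}/2}+\frac{k}{c^2(k^3+1)}=O(k^{-2}).\tag{6}$$

Now condition on the history through the $k$th enlisting step, and assume $G_k$. For the rest of the operation a short bell rings with a fixed probability $v$, and a long bell with probability $v^2$, where

$$(k^3+1)^{-33}\le v\le k^{-11}.\tag{7}$$

A step hits any given enlisted stimulus with probability at least $\ell=c^3/(2k^6)$. The probability that a scan ends without hitting it is at most $\sum_{j\ge1}(1-\ell)^jv^2\le v^2/\ell$. Thus a scan is incomplete with probability at most $k^3v^2/\ell$.

The expected number of scans in a choice is at most $1+3/v\le4/v$. By the same geometric sum, the probability that all scans are complete and the short bell rings before step 1 has hit a bearer of $M$ is at most $v/\ell$. A choice therefore fails with probability at most

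$$\frac4v\cdot\frac{k^3v^2}{\ell}+\frac v\ell\ \le\ \frac{10}{c^3k^2}.\tag{8}$$

Also, by (7), the conditional expected number of steps in the operation is

$$O(v^{-3})=O(k^{297}).\tag{9}$$

Call a failure of $G_k$, an incomplete scan, or a failed choice a *fault*. Summing (6) and (8) over $k>n$ shows that the probability of any fault is $O(1/n)$. What follows describes the program up to the first fault.

*Counters.* A counter is a mark, and its value is the number of stimuli bearing it. A scan tests it for zero. To decrease it, choose one of its bearers, and then scan to remove the mark from the bearer of $M$. To increase it, repeat scanning operations until some enlisted stimulus lacks the mark, choose such a stimulus, and give it the mark. Newly enlisted stimuli have no marks, so they disturb no counter.

*The tape.* Square $i$ is represented by stimulus $i$. Its symbol is coded by further marks, the blank by their absence. A counter holds the position of the head. Another counter, $B$, is set at the start by a scan that marks every enlisted stimulus. Its initial value is between $\lfloor(n+1)^{1/3}\rfloor$ and $(n+1)^3$.

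To find the square $i$ under the head, the program repeats the following *attempt*. It increases $B$ by one, chooses an enlisted stimulus $j$, and makes $j$ the only bearer of $V$. It makes $B^7$ tosses and counts those reporting $V$. Writing $\hat\pi$ for their proportion, it accepts $j$ if

$$|\hat\pi-\pi_i|<B^{-3}.\tag{10}$$

After denominators are cleared, this is a calculation on counters.

During the $s$th move of the machine, $i\le s$ and $B\ge s+1$. Hence, for $j\ne i$,

$$|\pi_j-\pi_i|\ge\frac2{i(i+1)(i+2)}\ge\frac2{B^3}.$$

If $|\hat\pi-\pi_j|<B^{-3}$, then (10) holds exactly when $j=i$. By the inequality of Hoeffding (1963), the proportion of successes in $d$ independent tosses deviates from its mean by $\delta$ or more with probability at most $2e^{-2d\delta^2}$. Here that bound is $2e^{-2B}$. Count such a deviation as a fault too. Successive attempts have distinct values of $B$, all greater than $n^{1/3}$, so the total probability of a fault is still $O(1/n)$.

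Once stimulus $i$ bears $V$, one scan reads its symbol and another rewrites it. The program updates the position of the head, advances the display if the machine does, and goes on to the next move. When the machine halts, the program enters *yes* or *no*.

*The number of trials.* Put $m=m(x)$. After at most $m^3$ attempts, $k\ge m^3$, and by $G_k$ all of $1,\dots,m$ are enlisted. Thereafter the first pass of the choice of $j$ hits the desired square with probability at least $c^3/(2m^2)$. When it does, the attempt either finds the square or contains a fault. The expected number of attempts begun before halting or the first fault is therefore $O(m^3)$. In particular, with probability one the program either has a fault or gives the correct verdict. This proves (i).

By Markov's inequality, the number of such attempts is $O(m^3)$ with probability at least $0.95$. In that event, and in the absence of faults, all counter values and the total number of counter instructions and tosses are bounded by a polynomial $W$ in $n+m$. An increment repeats its scan only when every enlisted stimulus bears the mark. By $G_k$, this cannot happen once $k\ge(W+1)^3$. The index of the last operation is thus bounded by a polynomial in $n+m$.

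By (9) and Lemma 2, the operations up to that index for which $G_k$ holds occupy a polynomial expected number of trials. A second use of Markov's inequality bounds their duration by a polynomial with probability at least $0.95$. For large $n$, faults have probability at most $0.05$. Together these estimates prove (ii). ∎

On any fixed tape, error $\varepsilon$ is thus obtained with latency at most a power of $1/\varepsilon$. So for every decidable nonregular language, the power law (1) is best possible apart from the value of its exponent.

The first corollary gives a sense in which the conclusion Suppes reached cannot be improved.

COROLLARY ON REGULAR LANGUAGES. *A language is regular if and only if some pattern model with a finite schedule asymptotically accepts it with $\lambda_n(x)$ bounded in $n$ for every $x$.*

*Proof.* A finite automaton can be written as a program that skips the start-up symbols and ignores its draws. By Lemma 2 its model has error zero and latency $O(|x|+1)$. The converse follows from (1). ∎

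Context-free languages are decidable in polynomial time (Younger, 1967), and so we have the following.

COROLLARY ON CONTEXT-FREE LANGUAGES. *Every context-free language is asymptotically accepted by a pattern model with a memoryless schedule, with error $O(1/n)$ uniformly in $x$ and, for large $n$, latency polynomial in $n+|x|$.*

Say that a model accepts $L$ *in polynomially many trials* if there are $n$ and $K$ such that, for every $x$, the correct verdict on $\sigma_0^{\,n}x\dashv$ is given within the first $(|x|+2)^K$ trials with probability at least $2/3$. The axioms do not require presentation sets or probabilities to be computable. With that freedom we obtain the class that Siegelmann and Sontag (1994) found for networks with real weights.

COROLLARY ON POLYNOMIAL ACCEPTANCE. *The languages accepted in polynomially many trials by pattern models with finite schedules are exactly those in P/poly.*

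*Proof.* Suppose the machine reads advice bits $b_i$. Add to the construction a second pool, consisting of the stimuli $i$ with $b_i=1$ and one new stimulus. Sample each such $i$ with probability $\pi_i$, and give the remaining probability to the new stimulus. When $i$ bears $V$, make a scan of the second pool with the identity rule, using the first pool for the bells. It reports $V$ exactly when $b_i=1$, except with probability at most $v^2/\ell$. The estimates above are unchanged. A sufficiently large fixed $n$, whose practice takes a bounded expected number of trials, gives the required model.

Conversely, let $t=(|x|+2)^K$, and define heavy and light as in Sec. 4, now with $\theta=1/(100J^2t^2)$. As advice, list the at most $J/\theta$ stimuli that are heavy for some set, with their initial conditioning and their probabilities in the sets for which they are heavy. List also $c$, $\rho$, and the probabilities on the left of (3). Simulate $t$ trials, treating each light draw as a new stimulus with its initial conditioning.

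This simulation agrees with the model outside $E_1$, whose probability is at most $(Jt)^2\theta=1/100$. Each draw has polynomially many alternatives, so rounding the probabilities to $O(\log t)$ bits changes the law of the simulation by at most another $1/100$. We have a randomized polynomial-time algorithm with polynomial advice and success probability above $0.64$. Hence $L$ is in P/poly. ∎

## 6. REPRESENTATION WITHOUT ERROR

The proof in Sec. 4 treats stimuli with the same token as interchangeable. Overlapping samples can destroy this symmetry. It is known that an adjacency relation among agents permits errorless simulation (see Aspnes, 2025, Sec. 5.2.4). Stimulus-response theory offers less than such agents have, since the response reveals the color of only one sampled stimulus, and reinforcement gives the same color to all of them. It is nevertheless enough.

REPRESENTATION THEOREM FOR SAMPLES OF TWO STIMULI. *Let a Turing machine decide $L$ in $m(x)$ moves. There is a model with $c=1$, samples of at most two stimuli, countably many stimuli all initially unconditioned, a memoryless schedule, and a fixed guessing response, such that for some $K$ and all $n$ and $x$,*

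$$\varepsilon_n(x)=0\qquad\text{and}\qquad\lambda_n(x)\le(m(x)+1)^K.$$

*Proof.* We again give a program, which begins by skipping the start-up symbols. Since $c=1$, every step has one draw and every reinforcement is effective.

The pool stimuli form finitely many disjoint *tracks* $Y=\{y_0,y_1,\dots\}$. Each track has a pool with the single sample $\{y_0\}$, and a pool with samples $\{y_i\}$. Each ordered pair of distinct tracks has a *level* pool with samples $\{y_i,z_i\}$, and a *shifted* pool with samples $\{y_i,z_{i+1}\}$. In each infinite pool, sample $i\ge0$ has probability $1/((i+1)(i+2))$. Pools with different distributions are different sets, as Definition 2 requires.

Interleave the tracks in the enumeration that defines $\mu$. The measures of the two members of a sample then have bounded ratio. A sampled stimulus of nonzero color therefore determines the response with probability bounded away from zero.

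The colors are the tape symbols, with $0$ as the blank, and a further color $\bullet$. To *paint a pool with $\gamma$* is to repeat steps in that pool until $\bullet$ is reported, under the rule that sends $\bullet$ to $\gamma$ and is otherwise undefined. Suppose exactly one stimulus of the pool has color $\bullet$, and its index is $i$. Painting then gives color $\gamma$ to the sample containing it and changes nothing else. It takes $O((i+1)^2)$ expected steps.

A track *holds $i$* if $y_i$ has color $\bullet$ and its other members have color $0$. It is *empty* if all have color $0$. Let $Y$ hold $i$ and let $Z$ be empty.

- Painting their level pool with $\bullet$ makes $Z$ hold $i$.
- Painting the shifted pool with $\bullet$ makes $Z$ hold $i+1$. With the roles of the tracks exchanged, it makes $Z$ hold $i-1$, provided $i>0$.
- Painting the pool $Y$ with $0$ empties $Y$.
- A step in $\{y_0\}$ without reinforcement tests whether $i=0$. A step in $\{z_0\}$ reinforcing $\bullet$ makes $Z$ hold $0$.

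The tracks thus provide errorless counters. One of them holds the position $i$ of the head. A separate track $D$ is the work tape, the color of $d_j$ being the symbol on square $j$.

An attempt at a move proceeds as follows. Make one step in the pool $D$, reinforcing $\bullet$ whatever the response. Some $d_j$ now has color $\bullet$, and its former color $\gamma$ has been reported. Paint with $\bullet$ the level pool of $D$ and an empty track $Y$, so that $Y$ holds $j$. Compare $i$ with $j$ by counting down copies of both. If $j\ne i$, paint $D$ with $\gamma$, which restores the tape. If $j=i$, paint $D$ with the symbol the machine writes on reading $\gamma$, and complete the move. Finally, empty $Y$ and the auxiliary tracks.

Every attempt ends with probability one, and finds the square with probability $1/((i+1)(i+2))$. No attempt makes an incorrect move. Hence $\varepsilon_n(x)=0$.

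With $m=m(x)$, the expected number of attempts is at most $6m^3$. With probability at least $0.95$ there are at most $A=120m^3$ of them. With probability at least $0.95$ none of the first $A$ attempts has $j>20A$. An attempt with $j\le20A$ uses $O(m)$ instructions, each taking $O(A^2)$ expected steps. Lemma 2 and Markov's inequality now bound the number of trials by a polynomial in $m$, with probability at least $0.85$. ∎

Thus the limitation theorem cannot be extended to all models of the axioms, or even to all those with samples of two stimuli. I have not determined whether it extends to larger samples when $c<1$ and the sampled stimuli are conditioned independently.
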